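# Removing Wishart noise by geodesic interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the restoration of images whose pixels are $d\times d$ covariance matrices, as in polarimetric radar. The model combines the Wishart likelihood with a total variation that is invariant under changes of basis. For $d=1$ and anisotropic total variation it is known to be equivalent to a convex I-divergence model. We show that this equivalence has no analogue for $d\ge2$: already for two pixels and regularization parameter $\lambda<1$, no other smooth Bregman data term has the same minimizers, whatever locally Lipschitz regularizer is used. We then prove that the model can nevertheless be minimized globally with interior point complexity. For $n$ pixels, $m$ edges and eigenvalues restricted to $[e^{-\rho},e^{\rho}]$, accuracy $\varepsilon$ requires $O(d\rho\sqrt{n+m}\,\log(1/\varepsilon))$ Newton systems in exact arithmetic, up to further terms inside the logarithm. Singular data, such as single-look data, are allowed. For positive definite data and an explicit $\rho$, the restriction does not change the minimizer. The main tool is a barrier for the Loewner order which is self-concordant along geodesics. It also covers the ROF model and the geometric median on the manifold of positive definite matrices.

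## 1 Introduction

We want to recover an image $U=(U_i)_{i=1}^n$ of positive definite Hermitian $d\times d$ matrices from data

$$F_i=U_i^{1/2}\eta_iU_i^{1/2},$$

where the $\eta_i$ are independent complex Wishart matrices with $L$ looks and mean $I$. This is the usual speckle model in polarimetric and interferometric synthetic aperture radar. For $d=1$ it is multiplicative Gamma noise. For $L<d$ the data are singular.

The scalar case is well understood. Shi and Osher [20] combined the Gamma likelihood with the total variation (TV) of $\log u$. Steidl and Teuber [21], using a theorem of Grasmair, showed that this model has the same minimizer as the convex I-divergence - TV model. They also proved this for anisotropic discretizations, and they computed the minimizer by Douglas-Rachford splitting.

For matrices, the Wishart likelihood was combined with TV in [18] and with regularizers of the matrix logarithm in [9]. Both functionals are in general non-convex. If differences are measured in the affine invariant metric, the functional is convex along geodesics. TV models of this kind have been minimized by lifting [15], cyclic proximal point algorithms [22], reweighted least squares [12], Douglas-Rachford and primal-dual iterations [4, 3] and semismooth Newton methods [10]. We know of no global bound for these methods that is polynomial in the size of the problem and in $\log(1/\varepsilon)$.

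The general theory known to us does not supply such a bound either. Subgradient bounds are polynomial in $1/\varepsilon$ [24], and the cutting plane method in [19] bounds only the number of oracle calls, see the discussion in [8]. The closest work is that of Hirai, Nieuwboer and Walter [13]. They developed interior point methods on manifolds and proved that the squared distance to a *fixed* positive definite matrix is self-concordant. For the distance itself, which appears in the geometric median, their result concerns hyperbolic space. TV involves non-squared distances between two *unknown* matrices.

In this paper, we first show that the scalar equivalence does not extend to matrices (Theorem 2.1). Our main result, Theorem 4.6, recovers what that equivalence provides, namely global minimization at the cost of a convex program. It holds for every graph, for isotropic, anisotropic and nonlocal TV, and for the invariant distances of all Schatten norms. The number of Newton systems grows essentially linearly with the logarithmic range $\rho$ of the admitted eigenvalues.

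The paper has the following structure. Section 2 introduces the models and proves that they are not equivalent. In Section 3 we collect properties of the minimizer and express the invariant distances by Loewner inequalities. Section 4 contains the barrier and the algorithm. Conclusions are drawn in Section 5.

## 2 Edge preserving variational methods for removing Wishart noise

### 2.1 Review of models

Let $\mathcal P$ be the set of positive definite Hermitian $d\times d$ matrices. We write $\preceq$ for the Loewner order and $\|\cdot\|$ for the Frobenius norm. With $\langle X,Y\rangle_U:=\operatorname{tr}(U^{-1}XU^{-1}Y)$, the set $\mathcal P$ is a Hadamard manifold. Its geodesics are the curves

$$U(s)=C^*e^{sH}C,\qquad C\text{ invertible},\ H=H^*,$$

and such a curve has speed $\|H\|$. Sets and functions are called *g-convex* or *g-affine* if they are convex or affine along geodesics. For example, $\log\det$ is g-affine.

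Let $x(U,V)\in\mathbb R^d$ contain the logarithms of the eigenvalues of $U^{-1}V$ in decreasing order, and set

$$\delta_p(U,V):=\|x(U,V)\|_p,\qquad 1\le p\le\infty .$$

Then $\delta_2$ is the Riemannian distance and $\delta_\infty$ is the Thompson metric. We use the following facts from [1, 5, 6].

- **(F1)** $\delta_p$ is a metric, invariant under congruences $U\mapsto C^*UC$, and g-convex on $\mathcal P^2$.
- **(F2)** If two geodesics satisfy $X(s)\preceq Y(s)$ for $s=0,1$, then they do so for all $s\in[0,1]$.
- **(F3)** $\delta_2(U,V)\ge\|\log U-\log V\|$, with equality if $U$ and $V$ commute.
- **(F4)** Projections onto closed g-convex sets are non-expansive for $\delta_2$. Along a geodesic of speed $g$, the squared distance to a fixed point has second derivative at least $2g^2$.

**Wishart - TV model.** Let the pixels be joined by $m$ edges, which are partitioned into groups $\mathcal E_l$. For $\lambda>0$, the MAP approach leads to

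$$E(U):=\sum_{i=1}^n\big(\operatorname{tr}(U_i^{-1}F_i)+\log\det U_i\big)+\lambda\Phi_p(U),\qquad \Phi_p(U):=\sum_l\Big(\sum_{(i,j)\in\mathcal E_l}\delta_p(U_i,U_j)^2\Big)^{1/2}.\tag{1}$$

Groups of one edge give anisotropic TV. Grouping the edges that leave a pixel gives isotropic or nonlocal TV. For $d=1$, (1) is the discrete Shi-Osher model. Along a geodesic we have

$$\operatorname{tr}(U(s)^{-1}F)=\sum_kc_ke^{-sh_k},\qquad c_k\ge0,\tag{2}$$

where the $h_k$ are the eigenvalues of $H$. Hence $E$ is g-convex, cf. [23]. It is strictly g-convex if all $F_i\succ0$.

**Bregman models.** For a strictly convex function $h$ on $\mathcal P$, one can instead use the data term

$$D_h(F,U):=h(F)-h(U)-\operatorname{tr}\big(\nabla h(U)(F-U)\big).$$

The choice $h=-\log\det$ gives the data term in (1) up to a constant. The choice $h(U)=\operatorname{tr}(U\log U)$ gives the matrix I-divergence $\operatorname{tr}(F\log F-F\log U-F+U)$, which is convex in $U$.

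**Example (Two-pixel signals).** Let $p=1$ and let $F_1,F_2\in\mathcal P$ be diagonal. Then $E$ is invariant under conjugation by diagonal sign matrices, so its unique minimizer is diagonal. The problem therefore splits into $d$ scalar Shi-Osher problems. By convexity and the same symmetry, the matrix I-divergence model with the trace norm of $U_1-U_2$ as regularizer has a diagonal minimizer too. By [21, Proposition 3.2], the two coincide.

### 2.2 Relation between the Wishart - TV model and the I-divergence model

The example suggests that a suitable regularizer might give an equivalence for all data. This is impossible.

**Theorem 2.1.** *Let $d\ge2$, $p\in[1,\infty]$ and $0<\lambda<1$, and consider (1) for two pixels joined by one edge. Let $h\in C^3(\mathcal P)$ be strictly convex and let $\tilde R:\mathcal P^2\to\mathbb R$ be locally Lipschitz. Assume that for all $F_1,F_2\in\mathcal P$ the minimizer of $E$ also minimizes*

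$$D_h(F_1,U_1)+D_h(F_2,U_2)+\tilde R(U_1,U_2).\tag{3}$$

*Then there is $a>0$ such that $h+a\log\det$ is affine and $\tilde R-a\lambda\delta_p$ is constant. Thus (3) equals $aE$ up to a term independent of $U$.*

**Proof.** 1. Set $R:=\delta_p$. Both $R$ and $\tilde R$ are differentiable at almost every $(U_1,U_2)$. At such a point let $G_i:=U_i(\nabla_iR)U_i$, where $\nabla_i$ is the Euclidean gradient in $U_i$.

Since $R$ is 1-Lipschitz in each variable with respect to $\delta_1\ge\delta_p$, we have $-U_i\preceq G_i\preceq U_i$. Hence $F_i:=U_i+\lambda G_i$ lies in $\mathcal P$. For these data, $(U_1,U_2)$ is a critical point of $E$ and therefore its minimizer. It is then a critical point of (3), so that

$$\nabla_i\tilde R=\lambda\,h''(U_i)\big[U_i(\nabla_iR)U_i\big]\quad\text{a.e.},\qquad i=1,2.\tag{4}$$

2. Let $T:=h''(I)$, and let $N$ be the Schatten $p$-norm on the Hermitian matrices. As $\epsilon\to0$, the functions $\epsilon^{-1}R(I+\epsilon H_1,I+\epsilon H_2)$ are locally equi-Lipschitz and converge locally uniformly to $N(H_1-H_2)$. Their gradients thus converge locally in the weak-$*$ sense. Rescaling (4) in the same way shows that $T\nabla N$ is curl-free in the sense of distributions. In orthonormal coordinates, the Fourier transform gives

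$$\big(\xi_j(T\xi)_k-\xi_k(T\xi)_j\big)\hat N=0\qquad\text{for all }j,k.$$

So every nonzero $\xi\in\operatorname{supp}\hat N$ is an eigenvector of $T$.

Suppose that $\operatorname{supp}\hat N\subset\mathbb RI$, and let $Z\ne0$ be traceless. Since $\hat N$ has finite order, it is annihilated by a power of $\operatorname{tr}(Z\xi)$. Then $N$ is a polynomial on every line with direction $Z$. This contradicts $N(sZ)=|s|N(Z)$.

Hence the support contains a non-scalar $\xi$, and with it the whole unitary orbit of $\xi$. The orbit is connected, so it lies in one eigenspace of $T$. The unitary group acts irreducibly on the traceless Hermitian matrices, so these are spanned by the differences of elements of the orbit. Thus the symmetric operator $T$ is scalar on the traceless matrices and has $I$ as an eigenvector.

The hypothesis is invariant under congruences. With $\alpha(X):=\operatorname{tr}(U^{-1}X)$ we conclude that

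$$h''(U)[X,Y]=a(U)\langle X,Y\rangle_U+b(U)\alpha(X)\alpha(Y)\tag{5}$$

for all $U\in\mathcal P$, with $C^1$ functions $a$ and $b$.

3. Fix $U$ and a direction $Z$. Since $d^2\ge4$, there is $X\neq0$ with $\alpha(X)=\langle X,Z\rangle_U=0$. The derivative of $\langle\cdot,\cdot\rangle_U$ is the third derivative of $-\log\det$ and hence totally symmetric. Moreover, $\partial_X\alpha(Y)=-\langle X,Y\rangle_U$. Inserting (5) into $\partial_Zh''[X,X]=\partial_Xh''[Z,X]$ therefore gives

$$\partial_Za=-b\,\alpha(Z).\tag{6}$$

In particular, $a$ has a constant value $a_t$ on each connected hypersurface $\Sigma_t:=\{\log\det U=t\}$.

4. For almost all $(t_1,t_2)$, equation (4) holds a.e. on $\Sigma_{t_1}\times\Sigma_{t_2}$. By (5), the function $\tilde R-\lambda a_{t_i}R$ is then independent of $U_i$ on this product. If $a_{t_1}\neq a_{t_2}$, it follows that $R$ is there the sum of a function of $U_1$ and a function of $U_2$. With $c:=e^{(t_2-t_1)/d}$ this implies

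$$R(U,cU)+R(V,cV)=R(U,cV)+R(V,cU),\qquad U,V\in\Sigma_{t_1}.$$

The left side is constant and the right side is unbounded, a contradiction. By continuity, $a$ is constant, and $b=0$ by (6). Now (5) and (4) give the assertion. □

## 3 Properties of the denoising model

After a common rescaling we may assume that $0\preceq F_i\preceq I$. For singular data, $E$ can be unbounded below. We therefore minimize over $K_\rho^n$, where

$$K_\rho:=\{U:e^{-\rho}I\preceq U\preceq e^{\rho}I\},\qquad\rho\ge1.$$

For definite data this is no restriction, by the following matrix version of [21, Proposition 3.1].

**Proposition 3.1.** *Let $\kappa^{-1}I\preceq F_i\preceq I$ for all $i$. Then $E$ has a unique minimizer $\hat U$ in $\mathcal P^n$, with the following properties.*

i) Range: *$\hat U\in K_\rho^n$ for $\rho=1+(nd+1)\log\kappa$.*

ii) Minimum-maximum principle: *if $p=2$, then $\kappa^{-1}I\preceq\hat U_i\preceq I$ for all $i$.*

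iii) Averaging property: $\frac1n\sum_iF_i\hat U_i^{-1}=I$.

**Proof.** i) With $x=x(U_i,F_i)$, the $i$-th data term equals $d+\log\det F_i+\sum_k(e^{x_k}-x_k-1)$. If $E(U)\le E(I,\dots,I)\le nd$, then

$$|x_k|-1\le e^{x_k}-x_k-1\le nd\log\kappa .$$

This proves existence and i). Uniqueness follows from strict g-convexity.

ii) Let $\pi$ clip the eigenvalues to $[\kappa^{-1},1]$. By (F2) and (F3), $\pi$ is the projection onto the closed g-convex set $\{\kappa^{-1}I\preceq V\preceq I\}$. By (F4) it does not increase $\Phi_2$. In an eigenbasis of $U_i$ the data term reads $\sum_k(f_{kk}/u_k+\log u_k)$ with $f_{kk}\in[\kappa^{-1},1]$, and clipping does not increase this either. Hence $\pi(\hat U_i)=\hat U_i$.

iii) The regularizer is constant along $(e^{sZ}\hat U_ie^{sZ^*})_i$. Differentiating the data term at $s=0$ gives $\operatorname{Re}\operatorname{tr}\big(Z(nI-\sum_iF_i\hat U_i^{-1})\big)=0$ for every complex matrix $Z$. □

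The next lemma removes the eigenvalues from the regularizer. It is a multiplicative form of the semidefinite representation of sums of largest eigenvalues, see [2].

For $U,V,W_1,\dots,W_{d-1}\in\mathcal P$ and $t\in\mathbb R^{d-1}$, define $z\in\mathbb R^d$ by $z_k:=\sigma_k-\sigma_{k-1}$, where

$$\sigma_0:=0,\qquad\sigma_k:=kt_k+\log\frac{\det W_k}{\det U}\quad(0<k<d),\qquad\sigma_d:=\log\frac{\det V}{\det U}.\tag{7}$$

Note that $z$ is a g-affine function of all its arguments.

**Lemma 3.2.** *For every $p\in[1,\infty]$,*

$$\delta_p(U,V)=\min\big\{\|z\|_p:\ U\preceq W_k,\ V\preceq e^{t_k}W_k,\ k=1,\dots,d-1\big\}.$$

*The minimum is attained with $t_k=x_k(U,V)$ and some $W_k\preceq U+e^{-t_k}V$.*

**Proof.** By congruence we may assume $U=I$. Let $x=x(I,V)$. By Weyl's monotonicity theorem, the $j$-th largest eigenvalue of a feasible $W_k$ is at least $\max\{1,e^{x_j-t_k}\}$. Hence $\sigma_k\ge x_1+\dots+x_k$, and equality holds for $k=d$. So $x$ is majorized by $z$, which gives $\|x\|_p\le\|z\|_p$.

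For $t_k=x_k$ and $W_k=\max\{I,e^{-t_k}V\}$, defined by functional calculus, we get $z=x$. □

## 4 Minimization by interior point methods

### 4.1 Path following along geodesics

Let $\mathcal M$ be a product of copies of $\mathcal P$ and $\mathbb R$. From now on, primes denote derivatives along a geodesic. We call a smooth function $B$ on an open g-convex set *$\nu$-admissible* if along every geodesic

$$B''\ge0,\qquad|B'''|\le2(B'')^{3/2},\qquad(B')^2\le\nu B''.$$

Sums of admissible functions are admissible, and the parameters add. Admissibility is also preserved under composition with maps that send geodesics to geodesics.

These are the conditions of Nesterov and Nemirovskii [17], imposed along geodesics as in [14]. They are weaker than the self-concordance used in [13]. The classical path-following argument still works, because it can be run on function values alone.

Let $\|\cdot\|_\omega^*$ be the dual of the norm defined by the Riemannian Hessian of $B$ at $\omega\in\mathcal M$. Let $f$ be the sum of $B$ and a g-affine function. Its *decrement* at $\omega$ is $\mu:=\|df\|^*_\omega$. A *Newton step* solves $(\operatorname{Hess}B)\,\xi=-df$ and moves to $\exp_\omega(\xi/(1+\mu))$. To *center* for $f$ means to take Newton steps until $\mu\le1/4$.

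Let $c$ and $\ell$ be g-affine, let $K\geq1$, and set $\gamma:=1/(1+4\sqrt\nu)$.

**Algorithm**

Initialization: $\omega:=\omega^{(0)}$, $\theta:=1$.

1. While $\theta>1/(8K)$, set $\theta:=(1-\gamma)\theta$ and center for $B-\theta\ell$.
2. Set $\theta:=1/(8K)$ and center for $B+\theta c$.
3. While $\theta<2\nu/\varepsilon$, set $\theta:=(1+\gamma)\theta$ and center for $B+\theta c$.

**Proposition 4.1.** *Let $\Omega\subset\mathcal M$ be open, bounded and g-convex. Let $B$ be $\nu$-admissible on $\Omega$ with $\nu\ge1$, have positive definite Hessian and tend to $\infty$ at $\partial\Omega$. Assume that $c$ and $\ell$ have oscillation at most $K$ on $\Omega$, and that $B-\ell$ has decrement at most $1/4$ at $\omega^{(0)}\in\Omega$. Then for $0<\varepsilon\le1$ the algorithm solves $O(\sqrt\nu\log(2\nu K/\varepsilon))$ Newton systems and returns $\omega\in\Omega$ with $c(\omega)\le\inf_\Omega c+\varepsilon$.*

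**Proof.** 1. Restrict $f$ to a nonconstant geodesic starting at $\omega$, and set $r:=f''(0)^{1/2}$. Since $|((f'')^{-1/2})'|\le1$, we have for $s\ge0$

$$\frac{r^2}{(1+sr)^2}\le f''(s)\le\frac{r^2}{(1-sr)^2},\tag{8}$$

where the upper bound requires $sr<1$. In particular, the geodesic stays in $\Omega$ while $sr<1$. Hence $\|dc\|^*_\omega\le K$ and $\|d\ell\|^*_\omega\le K$.

Integrating the upper bound twice shows that a Newton step decreases $f$ by at least $\mu-\log(1+\mu)$. Every point of $\Omega$ is joined to $\omega$ by a geodesic in $\Omega$. So for $\mu<1$ the lower bound gives

$$f(\omega)-\inf_\Omega f\le-\mu-\log(1-\mu).$$

For $\mu\le1/2$ this gap is less than $0.2$. Each step with $\mu>1/4$ gains more than $0.026$. Thus centering from $\mu\le1/2$ takes at most seven steps.

2. We always have $\|dB\|^*_\omega\le\sqrt\nu$. At a centered point, the differential of the g-affine part of $f$ therefore has norm at most $\sqrt\nu+1/4$. Multiplying this part by $1\pm\gamma$ changes the decrement by at most $1/4$. The switch in Step 2 changes it by at most $1/8+1/8$. So every centering starts with $\mu\le1/2$, and the count follows.

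3. Let $f=B+\theta c$ be the final function. Join $\omega$ to another point $\tilde\omega\in\Omega$ by a geodesic on $[0,1]$. Where $B'>0$ we have $(-1/B')'\ge1/\nu$, so that $B'(s)\le\nu/(1-s)$ for $0\le s<1$. For every such $s$,

$$\theta\big(c(\omega)-c(\tilde\omega)\big)=B'(s)-f'(s).$$

If $r\le2/3$, then $s=0$ gives the bound $\nu+r/4\le2\nu$. If $r>2/3$, then (8) yields $f'(1/2)\ge-r/4+r^2/(2+r)\ge0$, and $s=1/2$ gives the bound $2\nu$. Since $\theta\ge2\nu/\varepsilon$, we are done. □

### 4.2 A barrier for the Loewner order

In view of Lemma 3.2 we need an admissible function on

$$\mathcal O:=\{(X,Y)\in\mathcal P^2:X\prec Y\}.$$

This set is g-convex, by (F2) applied to $X$ and $(1-\epsilon)Y$. The function $-\log\det(Y-X)$ is self-concordant along straight lines. Along geodesics, however, $X$ and $Y$ move on two unrelated exponential curves. The second and third derivatives of $Y-X$ then enter, multiplied by the unbounded matrix $(Y-X)^{-1}$. We control these terms by a change of basis that preserves an indefinite form.

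**Lemma 4.2.** *Let $X(s),Y(s)$ be geodesics in $\mathcal P$ and let $g^2$ be the sum of their squared speeds. For $\sigma=\pm1$ set $\varphi:=\sigma\log\det(Y+\sigma X)$. Wherever $Y+\sigma X\succ0$, we have*

$$\varphi''\ge0,\qquad(\varphi')^2\le d\,(g^2-2\sigma\varphi''),\qquad|\varphi'''|\le\varphi''\sqrt{2g^2-4\sigma\varphi''}.$$

For $\sigma=1$, third derivative bounds of this type are known from scaling problems [7]. The case needed for $\mathcal O$ is $\sigma=-1$.

**Proof.** It suffices to consider $s=0$. Write $Y(s)=C_1^*e^{sH_1}C_1$ and $X(s)=C_2^*e^{sH_2}C_2$, and set

$$C:=\begin{pmatrix}C_1\\C_2\end{pmatrix},\qquad G:=\begin{pmatrix}H_1&0\\0&H_2\end{pmatrix},\qquad J:=\begin{pmatrix}I&0\\0&\sigma I\end{pmatrix}.$$

Then $S(s):=Y(s)+\sigma X(s)=C^*Je^{sG}C$. Replacing $C$ by $CS(0)^{-1/2}$ changes $\varphi$ by a constant, so we may assume $C^*JC=I$.

By Sylvester's law of inertia, $\sigma J$ is positive definite on the $J$-orthogonal complement of the range of $C$. Hence $C$ can be completed to a square matrix $T=(C,\tilde C)$ with $T^*JT=J$. Since $T^{-1}=JT^*J$ and $JG$ is Hermitian, we obtain

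$$\tilde G:=T^{-1}GT=\begin{pmatrix}A&Z\\\sigma Z^*&D\end{pmatrix},\qquad A=A^*,\ D=D^*.$$

Moreover, $S(s)$ is the upper left block of $e^{s\tilde G}$. At $s=0$ this gives $S=I$ and

$$S'=A,\qquad S''=A^2+\sigma ZZ^*,\qquad S'''=A^3+\sigma(AZZ^*+ZZ^*A+ZDZ^*).$$

The first three derivatives of $\log\det S$ at $s=0$ are

$$\operatorname{tr}S',\qquad\operatorname{tr}\big(S''-(S')^2\big),\qquad\operatorname{tr}\big(S'''-3S'S''+2(S')^3\big).$$

Therefore

$$\varphi'=\sigma\operatorname{tr}A,\qquad\varphi''=\|Z\|^2,\qquad\varphi'''=\operatorname{tr}(DZ^*Z)-\operatorname{tr}(AZZ^*).$$

Although $T$ may be arbitrarily ill-conditioned, we have $\operatorname{tr}\tilde G^2=\operatorname{tr}G^2=g^2$. This means

$$\|A\|^2+\|D\|^2=g^2-2\sigma\varphi''.$$

The assertion now follows from $(\operatorname{tr}A)^2\le d\|A\|^2$ and $|\varphi'''|\le(\|A\|+\|D\|)\|Z\|^2$. □

To absorb the terms with $g$, we add squared distances to $I$. Their self-concordance is due to [13]. The estimate we need also follows quickly from Lemma 4.2.

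**Lemma 4.3.** *Along a geodesic $X(s)$ of speed $g$, the function $q:=\|\log X\|^2$ satisfies*

$$q''\ge2g^2,\qquad(q')^2\le4qg^2,\qquad|q'''|\le\sqrt2\,g\,q''.$$

**Proof.** Since $q=\delta_2(X,I)^2$, the first two bounds follow from (F4) and the triangle inequality. For the third we use

$$q=\int_{\mathbb R}\Big(\log\det(I+e^\zeta X)+\log\det(I+e^\zeta X^{-1})-2d\log(1+e^\zeta)\Big)\,d\zeta .$$

It suffices to check this for a scalar $X=e^x$. Then both sides vanish to first order at $x=0$ and have second derivative $2$.

The integrand equals $\log\det\big(I+w(X+X^{-1}-2I)\big)$ with $w=e^\zeta/(1+e^\zeta)^2$. Its derivatives in $s$ are $O(w)$ locally uniformly, so we may differentiate under the integral. The curves $e^\zeta X(s)^{\pm1}$ are geodesics of speed $g$. Now apply Lemma 4.2 with $\sigma=1$ and $Y=I$. □

**Theorem 4.4.** *Let $Q:=\|\log X\|^2+\|\log Y\|^2$ and*

$$\beta(X,Y):=-\log\det(Y-X)+Q.$$

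*Along every geodesic of speed $g$ in $\mathcal O$,*

$$\beta''\ge2g^2,\qquad|\beta'''|\le2(\beta'')^{3/2},\qquad(\beta')^2\le4(d+Q)\beta''.$$

**Proof.** Write $\beta=\varphi+Q$, with $\varphi$ as in Lemma 4.2 for $\sigma=-1$. We have $\varphi''\ge0$ and $Q''\ge2g^2$. The two lemmas give

$$|\beta'''|\le\varphi''\sqrt{2g^2+4\varphi''}+\sqrt2\,g\,Q''\le(2\varphi''+Q'')\sqrt{\beta''}\le2(\beta'')^{3/2}.$$

They also give $(\varphi')^2\le2d\beta''$ and $(Q')^2\le4Qg^2\le2Q\beta''$, which imply the last bound. □

The data term needs a separate argument, since $F$ may be singular.

**Lemma 4.5.** *Let $F\succeq0$. On the g-convex set of all $(U,\tau)$ with $U\in\operatorname{int}K_\rho$ and $\operatorname{tr}(U^{-1}F)<\tau$, the function*

$$\beta_F(U,\tau):=-2\log\big(\tau-\operatorname{tr}(U^{-1}F)\big)+2\|\log U\|^2$$

*is $(4+8d\rho^2)$-admissible.*

**Proof.** Let $g$ be the speed of $U$ and let $\psi:=\operatorname{tr}(U^{-1}F)$. By (2), $\psi''\ge0$ and $|\psi'''|\le g\psi''$. Set $\varphi:=-\log(\tau-\psi)$, $u:=\varphi'$ and $v:=\psi''/(\tau-\psi)$. Then $\varphi''=u^2+v$ and

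$$|\varphi'''|=\Big|2u^3+3uv+\frac{\psi'''}{\tau-\psi}\Big|\le2(\varphi'')^{3/2}+g\varphi''.$$

For $b:=\varphi+\|\log U\|^2$, Lemma 4.3 yields

$$|b'''|\le(2+2^{-1/2})(b'')^{3/2}\le2\sqrt2\,(b'')^{3/2},\qquad(b')^2\le(2+4d\rho^2)b''.$$

Since $\beta_F=2b$, the assertion follows. □

### 4.3 Interior point method for the Wishart - TV model

Besides $U_i$ we introduce the following variables:

- a real variable $\tau_i$ for each pixel and a real variable $v_l$ for each group;
- for each edge $e=(i,j)$, variables $W_{ek}\in\mathcal P$ and $t_{ek}\in\mathbb R$, $1\le k<d$;
- for each edge, real variables $a_e$ and $y_{ek}$, $1\le k\le d$.

Let $z_e$ be given by (7) with $(U,V)=(U_i,U_j)$, and set $\Gamma:=32\rho^2d^2(n+m)$. We define $\Omega$ by

$$e^{-\rho}I\prec U_i\prec e^\rho I,\qquad U_i\prec W_{ek}\prec e^{4\rho}I,\qquad U_j\prec e^{t_{ek}}W_{ek},\tag{9}$$

$$\operatorname{tr}(U_i^{-1}F_i)<\tau_i,\tag{10}$$

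$$y_{ek}>0,\qquad a_e>0,\qquad|z_{ek}|<y_{ek}^{1/p}a_e^{1-1/p},\tag{11}$$

$$\Big(\sum_{e\in\mathcal E_l}a_e^2\Big)^{1/2}<v_l,\tag{12}$$

$$\sum_ky_{ek}<a_e,\qquad-3\rho<t_{ek}<3\rho,\qquad\tau_i<\Gamma,\qquad v_l<\Gamma.\tag{13}$$

The objective is the g-affine function

$$c:=\sum_i(\tau_i+\log\det U_i)+\lambda\sum_lv_l .$$

The barrier $B$ is the sum of the following terms:

- $\beta(X,Y)$ for each inequality $X\prec Y$ in (9);
- $\beta_{F_i}(U_i,\tau_i)$ for (10);
- $-\log(y_{ek}^{2/p}a_e^{2-2/p}-z_{ek}^2)-\log y_{ek}-\log a_e$ for (11);
- $-\log(v_l^2-\sum_{e\in\mathcal E_l}a_e^2)$ for (12);
- minus the logarithm of the slack of each inequality in (13).

The last three types are Euclidean self-concordant barriers with parameters $4$, $2$ and $1$, see [16] for the first and [17] for the others. For $p=1,\infty$ the first is a sum of four logarithms of linear forms. Their arguments are g-affine, so they are admissible.

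**Theorem 4.6.** *Let $p\in[1,\infty]$, $\lambda>0$, $\rho\ge1$, $0<\varepsilon\le1$ and $0\preceq F_i\preceq I$. Started at the explicit point given below, the algorithm returns $U\in K_\rho^n$ with*

$$E(U)\le\min_{K_\rho^n}E+\varepsilon$$

*after solving*

$$O\Big(d\rho\sqrt{n+m}\;\log\frac{2(n+m)d\rho(1+\lambda)}{\varepsilon}\Big)\tag{14}$$

*Newton systems. Each is a positive definite linear system with $O((n+m)d^3)$ unknowns. The implied constants are absolute.*

**Proof.** We show that the problem on $\Omega$ is equivalent to ours and verify the assumptions of Proposition 4.1.

1. *Equivalence.* By (11) and (13), $\|z_e\|_p<a_e$ on $\Omega$. Lemma 3.2, (10) and (12) then give $E(U)\le c$ on $\Omega$.

Conversely, let $U$ lie in the interior of $K_\rho^n$ and satisfy $E(U)\le nd+1$. Such points approximate the minimum, which is at most $E(I,\dots,I)\le nd$. They satisfy

$$\operatorname{tr}(U_i^{-1}F_i)\le nd+1+nd\rho<\Gamma,\qquad\delta_p(U_i,U_j)\le2\rho d.$$

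The minimizers in Lemma 3.2 have $|t_{ek}|\le2\rho$ and $W_{ek}\preceq(e^\rho+e^{3\rho})I\prec e^{4\rho}I$. Multiply these $W_{ek}$ by a factor slightly larger than $1$. Then choose $\tau_i$, $a_e$ and $v_l$ slightly above $\operatorname{tr}(U_i^{-1}F_i)$, $\|z_e\|_p$ and the left side of (12). Finally choose $y_{ek}$ slightly above $|z_{ek}|^p/a_e^{p-1}$, or above $0$ if $p=\infty$.

This gives points of $\Omega$ at which $c$ is arbitrarily close to $E(U)$. Hence $\inf_\Omega c=\min_{K_\rho^n}E$.

2. *The barrier.* The map $(W,t)\mapsto e^tW$ sends geodesics to geodesics. Therefore $\Omega$ is open and g-convex. On $\Omega$, all matrices in (9) have their eigenvalues in $[e^{-7\rho},e^{7\rho}]$, and all real variables are bounded by $\Gamma$. So $\Omega$ is bounded, every term of $B$ is bounded below, and $B\to\infty$ at $\partial\Omega$.

The Hessian is positive definite. For the matrix variables this follows from Theorem 4.4, and for the real variables from the terms for (11) and (13).

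There are $2n+3m(d-1)$ inequalities in (9). By Theorem 4.4, each contributes $O(d\rho^2)$ to the parameter. Together with Lemma 4.5, this shows that $B$ is $\nu$-admissible with

$$\nu=O\big((n+m)d^2\rho^2\big).$$

3. *The starting point.* Let $\omega^{(0)}$ be given by

$$U_i=I,\quad W_{ek}=e^{2\rho}I,\quad t_{ek}=0,\quad\tau_i=7nd,\quad y_{ek}=4\rho d,\quad a_e=8\rho d^2,\quad v_l=16\rho d^2m.$$

Here $|z_{ek}|\le2\rho d$, so $\omega^{(0)}\in\Omega$. Consider a geodesic through $\omega^{(0)}$ with $U_i(s)=e^{sH_i}$. Differentiating the traces $\operatorname{tr}(U_i^{-1}F_i)$ contributes

$$-\sum_i\frac{2\operatorname{tr}(F_iH_i)}{\tau_i-\operatorname{tr}F_i}\tag{15}$$

to $B'(0)$. Since $B''\ge2\sum_i\|H_i\|^2$, the modulus of (15) is at most $\frac1{3n}\sum_i\|H_i\|\le\frac14B''(0)^{1/2}$.

All matrix variables are scalar at $\omega^{(0)}$. The rest of $B'(0)$ is therefore invariant under simultaneous unitary conjugation of the matrix velocities, so it depends on them only through their traces. Hence it is the differential of a linear combination $\ell$ of the real variables and of the log-determinants of the matrix variables. This $\ell$ is g-affine, and $B-\ell$ has decrement at most $1/4$ at $\omega^{(0)}$.

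4. *The oscillation.* At $\omega^{(0)}$, the two sides of each inequality in (9) differ by a factor of at least $e^\rho$. All scalar slacks are at least $1$, and all real variables are at most $\Gamma$. So the coefficients of $\ell$ are bounded by a fixed polynomial in $n+m$, $d$ and $\rho$. On $\Omega$, the log-determinants are $O(d\rho)$. We may thus take for $K$ such a polynomial times $1+\lambda$. Proposition 4.1 now gives (14). □

Besides assembling and solving the linear system, a Newton step requires only spectral decompositions and products of $d\times d$ matrices. Each term of $B$ involves one pixel, one edge or one group. For the usual TV on a square grid and fixed $d$, nested dissection [11] therefore solves a Newton system in $O(n^{3/2})$ operations.

Combining Theorem 4.6 with Proposition 3.1 removes the constraint.

**Corollary 4.7.** *If $\kappa^{-1}I\preceq F_i\preceq I$, then $E$ is minimized over all of $\mathcal P^n$ to accuracy $\varepsilon$ within the bound (14). One can take $\rho=1+\log\kappa$ for $p=2$, and $\rho=1+(nd+1)\log\kappa$ for every $p$.*

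The method also applies to the data terms used for manifold-valued images in [4, 22].

**Corollary 4.8.** *Let $F_1,\dots,F_N$ with $\kappa^{-1}I\preceq F_j\preceq I$ be assigned to pixels $i(j)$, and let $q\in\{1,2\}$. Then*

$$\sum_{j=1}^N\delta_2(U_{i(j)},F_j)^q+\lambda\Phi_2(U)$$

*is minimized over $\mathcal P^n$ to accuracy $\varepsilon\in(0,1]$ within the bound (14), with $n+m$ replaced by $n+m+N$ and $\rho=\log(6Nd\kappa)$.*

For one datum per pixel and $q=2$ this is the ROF model on $\mathcal P$. For $n=1$, $m=0$ and $q=1$ it is the geometric median.

**Proof.** The projection $\pi$ from Proposition 3.1 is non-expansive and fixes the data. So it suffices to minimize over $K_\rho^n$.

Treat each $j$ as an additional edge from $U_{i(j)}$ to the constant matrix $F_j$. It has variables $W_{jk}$ and $t_{jk}$, constrained as in (9) and (13), and a vector $z_j$. Replace (10) by $\|z_j\|_2^q<\tau_j$, with the Euclidean barrier $-\log(\tau_j^{2/q}-\|z_j\|_2^2)$ of parameter at most $2$, see [17]. Take $c=\sum_j\tau_j+\lambda\sum_lv_l$ and start with $\tau_j=16\rho^2d^2$.

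The proof of Theorem 4.6 carries over, except for the term (15). The non-invariant part of $B'(0)$ now comes from the fewer than $Nd$ terms $-\log\det(e^{t_{jk}}W_{jk}-F_j)$. If $e^{t_{jk}}W_{jk}=e^{2\rho}e^{sH}$ along the geodesic, such a term has derivative $-\operatorname{tr}\big((I-e^{-2\rho}F_j)^{-1}H\big)$. This differs from $-\operatorname{tr}H$ by at most $2e^{-2\rho}\sqrt d\,\|H\|$. By Theorem 4.4 and the Cauchy-Schwarz inequality, the differences sum to at most

$$\sqrt{2N}\,d\,e^{-2\rho}B''(0)^{1/2}\le\tfrac14B''(0)^{1/2}.\qquad\square$$

## 5 Conclusion

We have shown that the equivalence of the Gamma and I-divergence models does not extend to matrices: under the assumptions of Theorem 2.1, the Wishart - TV model is equivalent to no other Bregman model. The model can still be written with a g-affine objective, Loewner inequalities and scalar constraints, and the Loewner order has a barrier that is self-concordant along geodesics. This gives global minimization with a number of Newton systems polynomial in the problem size, the logarithmic range and $\log(1/\varepsilon)$.

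Our bounds refer to exact arithmetic, and we have not tested the method numerically. Its bit complexity and practical speed remain to be studied, as does the question whether the factor $\rho$ in (14) can be removed.
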